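\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ot}{\widetilde O}
\newcommand{\wh}{\widehat}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Err}{\mathcal E}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ReLU}{\operatorname{ReLU}}

\title{A Quadrature Approach to Diffusion Models on Stratified Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{stratified space} is a finite union of manifolds that may intersect and may differ in dimension and smoothness. Martinez, Tang and Lin (2026) obtained convergence rates for a diffusion model trained on noisy samples from such a space. We give a short proof of their theorem, for the same estimator and with the same score and Wasserstein rates. The score is a ratio of Gaussian integrals, and we evaluate these by quadrature rules with nonnegative weights, which exist by Carath\'eodory's theorem. At large noise the rule discretizes the data distribution. At small noise it discretizes Lebesgue measure in a fixed finite collection of charts. The network never projects onto a manifold, and it needs no partition of unity that depends on the sample size. We also prove the oracle inequality and the sampling bound that the original argument takes from earlier work.
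\end{abstract}

\section{Introduction}

Diffusion models generate data by reversing a Gaussian noising process with the help of a learned score \citep{song}. A central aim of their statistical theory is to show that the error depends on the intrinsic dimension of the data. \citet{oko} proved nearly minimax rates for densities on a cube or a linear subspace, and \citet{tangyang} treated smooth manifolds. \citet{mtl} extended this theory to unions of intersecting manifolds observed with Gaussian noise. Their main diffusion result (Theorem 10 there) bounds the score error on every dyadic time interval and the Wasserstein error of the generated distribution. That theorem is the subject of this paper. We do not revisit their separate results on sieve likelihood and dimension estimation.

The hard step is to approximate the score by a small ReLU network when the noise is low. Following \citet{tangyang}, the proof in \citet[Appendix B]{mtl} covers each stratum by a growing number of patches. On each patch it uses a network for the nearest-point projection, separates the normal and tangential parts of the Gaussian kernel, and expands the resulting integrals into monomials. The patches are then glued together inside the network. Networks for the projection also underlie the single-manifold results of \citet{zhang} and \citet{fu}, which, like that of \citet{azangulov}, track the dependence on the ambient dimension. \citet{mu} and \citet{gaojiao} approximate scores with no geometric regularity by local Taylor expansions, but those general constructions grow as the noise decreases and do not benefit from a smooth density on a manifold. The streamlined analysis of \citet{stephanovitch} concerns full-dimensional densities.

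Our proof rests on the observation that the projection is unnecessary. If a stratum is locally a graph over a plane, then the Gaussian integral at a point $u$ concentrates above the \emph{linear} projection of $u$ onto that plane. A single quadrature rule with polylogarithmically many nodes, translated to this point, evaluates the integral. The network only has to evaluate the chart and the density at the nodes, which is ordinary H\"older approximation. Taylor polynomials serve to analyze the rule, and we never compute with their coefficients. The error on each stratum is small relative to that stratum's own smoothed density. Such bounds survive mixing, so intersections require no argument.

Several ingredients are borrowed. Positive quadrature goes back to \citet{tchakaloff}, and moment matching is a standard way to discretize Gaussian mixtures \citep{ghosal}. The closest precedent for our small-noise step is \citet{kwon}, who build score networks for full-dimensional densities from Gauss--Legendre quadrature. Working in a fixed atlas is usual in network approximation on manifolds \citep{sh19}. The dyadic comparison of backward processes and the piecewise construction of elementary functions come from \citet{oko}. Our oracle inequality is a version of those in \citet{oko}, \citet{yakovlev} and \citet{stephanovitch}, and its bound on differences of losses appears in \citet{yakovlev}. Beyond textbook facts, we use without proof only time reversal of diffusions and the two classical network approximations stated in Section~\ref{sec:nn}.

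Section 2 fixes the assumptions and notation. Section 3 describes the estimator, states the theorem and compares the statement with the original. Section 4 closes with a discussion. The complete proof is in Appendix~\ref{app}.

\section{Stratified Spaces and Score Networks}

We write $|\cdot|$ for the Euclidean norm and $\lambda=\log n$, and we take the sample size $n$ to be large. The symbol $\lesssim$ hides a constant, and $\Ot$ hides a constant times a power of $\lambda$. For $\gamma>0$, the class $C^\gamma$ consists of functions with bounded derivatives up to order $\lceil\gamma\rceil-1$, the highest being H\"older of exponent $\gamma+1-\lceil\gamma\rceil$. By $C^0$ we mean bounded measurable functions.

\subsection{Geometric and Probabilistic Setup}

The observations $X_1,\dots,X_n\in\R^D$ are independent with law
\[
P_*=Q_**\mathcal N(0,\sigma_*^2I_D),\qquad Q_*=\sum_{k=1}^K\omega_kQ_k .
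\]
Here $(\omega_k)$ is a probability vector and $Q_k$ is a probability measure on the stratum $M_k$. The noise level $\sigma_*\in[0,\sigma_{\max}]$ may vary with $n$, while $\sigma_{\max}$ is an arbitrary constant.

\begin{assumption}[Strata]\label{as:strata}
Each $M_k\subset\R^D$ is a compact embedded $C^{\beta_k}$ submanifold without boundary, with $\beta_k\ge2$ and dimension $1\le d_k<D$.
\end{assumption}

\begin{assumption}[Densities]\label{as:dens}
Each $Q_k$ has a density $q_k\in C^{\alpha_k}$ with respect to the volume measure of $M_k$, where $0\le\alpha_k\le\beta_k-1$ and $\inf q_k>0$.
\end{assumption}

We use these assumptions through two standard consequences.
\begin{itemize}
\item[(G1)] $Q_k(B(y,r))\gtrsim r^{d_k}$ for $y\in M_k$ and $0<r\le1+\sigma_{\max}$. Hence $M_k$ can be partitioned into $O(r^{-d_k})$ Borel cells of diameter at most $r$.
\item[(G2)] $Q_k$ is a finite sum of pushforward measures $G_\#(\rho(z)\dd z)$, where $G(z)=\Pi^\top z+g(z)$ for $z\in\R^{d_k}$. The matrix $\Pi\in\R^{d_k\times D}$ has orthonormal rows and $\Pi g=0$. The functions $g\in C^{\beta_k}$ and $0\le\rho\in C^{\alpha_k}$ have compact support, and $G$ maps a neighborhood of $\supp\rho$ into $M_k$.
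\end{itemize}
Indeed, the implicit function theorem covers $M_k$ by finitely many graphs over tangent planes. These graphs are Lipschitz and $q_k$ is bounded below, which gives the mass bound in (G1). The Voronoi cells of a maximal $r/2$-separated set then give the partition. For (G2), let $\chi$ run through a smooth partition of unity subordinate to the graphs and put $\rho=((\chi q_k)\circ G)\det(\nabla G^\top\nabla G)^{1/2}$. This function is in $C^{\alpha_k}$ because $\alpha_k\le\beta_k-1$. Finally, multiply $g$ by a smooth cutoff equal to one near $\supp\rho$. None of these charts depends on $n$.

\subsection{Neural Network Class}\label{sec:nn}

Let $\Phi(L,W,R,B,V)$ be the class of ReLU networks with depth $L$ and width vector $W$ that have at most $R$ nonzero parameters, all in $[-B,B]$, and whose output coordinates lie in $[-V,V]$. We call a quantity \emph{moderate} if its absolute value is at most $\exp(\Ot(1))$. A network, or a class of networks, has \emph{size $N$} if its depth is $\Ot(1)$, its parameters are moderate, and its widths and sparsity are $\Ot(N)$. Maxima, minima and clipping to an interval are computed exactly by ReLU units. We cite two approximation results.
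\begin{itemize}
\item[(N1)] For $0<\zeta<1/2$, the product map on $[0,1]^2$ is within $\zeta$ of a network with $O(\log\zeta^{-1})$ layers and $O(\log\zeta^{-1})$ bounded parameters (\citealp[Proposition 3]{yarotsky}; \citealp[Lemma A.2]{sh20}).
\item[(N2)] For $f\in C^\gamma([0,1]^d)$ and $N\ge2$, there is a network with depth $O(\log N)$, widths and sparsity $O(N\log N)$, and bounded parameters that approximates $f$ uniformly within $O(N^{-\gamma/d})$ \citep[Theorem 5]{sh20}. For $\gamma=0$ the zero network does this.
\end{itemize}
For compactly supported $f$, (N2) holds on all of $\R^d$: rescale, and clip the input to a cube whose interior contains $\supp f$.

\section{Diffusion Models on Stratified Spaces}

\subsection{Forward and Backward Processes}

The forward process is $\mathrm d\vec X_t=-b_t\vec X_t\dd t+\sqrt{2b_t}\dd B_t$ with $\vec X_0\sim P_*$, where $B_t$ is a Brownian motion. Given $\vec X_0=x$, the state $\vec X_t$ is distributed as $m_tx+\sigma_tZ$, where
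\[
m_t=\exp\Big(-\int_0^tb_{t'}\dd t'\Big),\qquad \sigma_t^2=1-m_t^2,\qquad Z\sim\mathcal N(0,I_D).
\]

\begin{assumption}[Schedule]\label{as:sched}
The coefficient $b_t$ is smooth, $\inf_tb_t>0$, and there is a constant $C$ with $\sup_t|b_t^{(j)}|\le C^{j+1}j!$ for all $j\ge0$.
\end{assumption}

Let $p_t$ be the density of $\vec X_t$. A vector field $S$ drives the backward equation
\begin{equation}\label{eq:back}
\mathrm dY_t=b_{T-t}\big(Y_t+2S(Y_t,T-t)\big)\dd t+\sqrt{2b_{T-t}}\dd B_t .
\end{equation}
If $S(x,t)=\nabla\log p_t(x)$ and $Y_0\sim p_T$, then $(Y_t)_{t<T}$ has the law of $(\vec X_{T-t})_{t<T}$ \citep{haussmann}.

\subsection{Score Estimation and $W_1$ Convergence}

\paragraph{Theorem Setup.} Given $0<\tau<T$, put $L=\lfloor\log_2(T/\tau)\rfloor+1$, $t_l=2^l\tau$ for $l<L$, $t_L=T$, and $I_l=[t_l,t_{l+1})$. The estimator $\wh S$ is a measurable minimizer of the denoising loss
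\begin{equation}\label{eq:loss}
\frac1n\sum_{i=1}^n\int_\tau^T\E_Z\big|S(m_tX_i+\sigma_tZ,t)+Z/\sigma_t\big|^2\dd t
\end{equation}
over all $S$ that agree on each $I_l$ with a member of $\Phi_l=\Phi(L_l,W_l,R_l,B_l,V_l)$. Run \eqref{eq:back} with $S=\wh S$ from $Y_0\sim\mathcal N(0,I_D)$, and let $\wh p$ be the law of $Y_{T-\tau}\mathbf 1(\|Y_{T-\tau}\|_\infty\le\Lambda)$, where $\Lambda$ is a cutoff. We write
\[
\Err_l(S)=\int_{I_l}\int_{\R^D}|S(x,t)-\nabla\log p_t(x)|^2p_t(x)\dd x\dd t,\qquad
\epsilon_n=\max_kn^{-\frac{\alpha_k+1}{2\alpha_k+d_k}} .
\]

\begin{theorem}[{\citealp[Theorem 10]{mtl}}]\label{th:main}
Let Assumptions \ref{as:strata}--\ref{as:sched} hold. Fix $c\ge1$, $c_1>0$ and sufficiently large constants $C_1,C_2$. Take $T=C_1\log n$, any cutoff with $C_2(1+\sigma_*\sqrt{\log n})\le\Lambda=\Ot(1)$, and
\[
\tau=c_1\log n\cdot
\begin{cases}
n^{-c},&\sigma_*>\epsilon_n\sqrt{\log n},\\
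\epsilon_n^2,&\sigma_*\le\epsilon_n\sqrt{\log n}.
\end{cases}
\]
Then the classes $\Phi_l$ can be chosen so that the following bounds hold, uniformly in $\sigma_*$ and $(\omega_k)$.
\begin{enumerate}
\item For all $0\le l<L$,
\[
\E\,\Err_l(\wh S)=\Ot\bigg(\sum_{k=1}^K\min\Big\{\frac{(\sigma_*+\sqrt{1\wedge t_l})^{-(d_k\vee2)}}{n},\
n^{-\frac{2\alpha_k}{2\alpha_k+d_k}}+\frac{n^{-\frac{2\beta_k}{2\alpha_k+d_k}}}{\sigma_*^2+t_l}\Big\}\bigg).
\]
\item The generated distribution satisfies
\[
\E\,W_1(\wh p,P_*)=\Ot\bigg(\frac1{\sqrt n}+\sum_{k=1}^K\min\Big\{\frac{\sigma_*^{1-d_k/2}}{\sqrt n},\ n^{-\frac{\alpha_k+1}{2\alpha_k+d_k}}\Big\}\bigg).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The lower bound on the weights assumed by \citet{mtl} is not needed. We have made three points of their statement explicit.

First, the noise is bounded. Their proof takes $\sigma_*\le1$.

Second, they describe the cutoff as a large constant. Theorem~\ref{th:main} allows this whenever $\sigma_*\sqrt{\log n}$ is bounded. If $\sigma_*\sqrt{\log n}\to\infty$, the cutoff has to grow, since a constant $\Lambda$ gives $W_1(\wh p,P_*)\ge\E(\|X_1\|_\infty-\Lambda)_+\ge n^{-o(1)}$.

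Third, they ask for a smooth, uniformly bounded schedule, and use this through Lemma 3.3 of \citet{oko}, by which $m_t$ is approximable within $\zeta$ by a network of size polylogarithmic in $1/\zeta$. That lemma relies on bounds for the derivatives of $b_t$, which Assumption~\ref{as:sched} spells out. We use these bounds only to reach the same conclusion, so our proof covers every schedule for which the conclusion of that lemma holds. We make no claim for other schedules, except that the derivative bounds can be dropped if the networks receive $m_t$ in place of $t$ as their time input.
\end{remark}

\begin{remark}
The proof compares the noise scale $a=\sigma_*+\sqrt{1\wedge t_l}$ with the bandwidth $h_k=n^{-1/(2\alpha_k+d_k)}$. When $a>h_k$, Gaussian smoothing makes $Q_k$ indistinguishable from a measure with $\Ot(a^{-d_k})$ atoms, and the network sums over them. When $a\le h_k$ there would be too many atoms to store. Instead, the network generates the $\Ot(1)$ atoms relevant to its input from approximations of the charts at resolution $h_k$. In both cases stratum $k$ costs $\Ot((a\vee h_k)^{-d_k})$ parameters.
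\end{remark}

\section{Discussion}

The geometry enters our proof only through the mass bound (G1) and the graph charts (G2). Each stratum is treated alone, and the results are added before the single division that produces the score. Strata may therefore cross, touch tangentially or overlap. We have not tried to optimize logarithmic factors. As in \citet{mtl}, their exponents depend on $D$, so the argument does not replace the dimension-explicit analyses of \citet{azangulov} and \citet{fu}. It would be interesting to know whether quadrature can shorten those as well.

\appendix
\section{Proofs for Section 3}\label{app}

Fix an interval $I_l$ and put
\[
a=\sigma_*+\sqrt{1\wedge t_l},\qquad h_k=n^{-1/(2\alpha_k+d_k)},\qquad \delta=e^{-\lambda^2/8},\qquad J=\lceil\lambda^3\rceil .
\]
Every positive power of $\delta$ is eventually smaller than every power of $1/n$. Both choices of $\tau$ give
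\begin{equation}\label{eq:alow}
a\ge\epsilon_n\ge h_k^{\alpha_k+1}\ge h_k^{\beta_k}\qquad\text{for all }k.
\end{equation}

Let $s_t^2=\sigma_*^2+m_t^{-2}-1$. Then $\vec X_t/m_t$ has the law of $U=Y+s_tZ$, with $Y\sim Q_*$ independent of $Z$. For $t\in I_l$ we have $(m_ts_t)^2=m_t^2\sigma_*^2+\sigma_t^2\asymp a^2$. Hence $a\lesssim s_t\le n^{O(1)}$, and $s_t\asymp a$ when $a<1$. Define
\[
\kappa(v)=e^{-|v|^2/2},\qquad \Psi(v)=\kappa(v)\,(1,v)\in\R\times\R^D,\qquad
F_k(u,s)=\int\Psi\Big(\frac{y-u}s\Big)Q_k(\mathrm dy),
\]
and $F=\sum_k\omega_kF_k$. Superscripts $0$ and $1$ denote the components in $\R$ and $\R^D$. The density of $U$ is $(2\pi s_t^2)^{-D/2}F^0(\cdot,s_t)$, so
\begin{equation}\label{eq:score}
\nabla\log p_t(x)=\frac{r(x/m_t,s_t)}{m_ts_t},\qquad\text{where } r=\frac{F^1}{F^0}\ \text{ and }\ r(U,s_t)=-\E[Z\mid U].
\end{equation}

We state four lemmas, which are proved in Sections \ref{pf:kernel}--\ref{pf:sampling}. None of them involves the manifold structure. The first collects what we need for quadrature.

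\begin{lemma}\label{lm:kernel}
\begin{itemize}
\item[(i)] If $|v-v'|\le1/\lambda$, then $|\Psi(v')|+|\nabla\Psi(v')|\lesssim\lambda^2\kappa(v)+\delta$.
\item[(ii)] On every ball of radius $O(\lambda)$, the map $\Psi$ is within $\delta$ of a polynomial of degree less than $J$.
\item[(iii)] Let $\mu$ be a finite measure on a compact subset of $\R^p$, and let $q\ge1$ be an integer. Some nonnegative measure on the same set, consisting of at most $(q+1)^p$ atoms, agrees with $\mu$ on all polynomials of degree at most $q$.
\end{itemize}
\end{lemma}

The second turns formulas into networks. A \emph{formula of size $N$} is a computation graph with $\Ot(N)$ operations arranged in $\Ot(1)$ layers. The operations are affine maps of two numbers with moderate coefficients, products of two numbers, $\ReLU$, $w\mapsto e^{-w}$ for $w\ge0$, $w\mapsto w^{-1/2}$ for $w>0$, and $t\mapsto m_t$ applied to an input $t\in[0,T]$. Reciprocals and square roots of positive numbers are obtained by composition. A network of size $N\le n^{O(1)}$ is a formula of size $N$, once its sums are arranged in binary trees.

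\begin{lemma}\label{lm:net}
Suppose that, on some set of inputs, all values computed by a formula of size $N$ are moderate. Then on this set the formula is within $1/n$ of a network of size $N$.
\end{lemma}

The last two pass from approximation to estimation and from estimation to sampling.

\begin{lemma}\label{lm:oracle}
If $\Phi_l$ has size $N$, with $1\lesssim N\le n^{O(1)}$, and $V_l\lesssim\lambda/\sqrt{1\wedge t_l}$, then $\E\,\Err_l(\wh S)\le3\Err_l(S^\circ)+\Ot(N/n)$ for every $S^\circ\in\Phi_l$.
\end{lemma}

\begin{lemma}\label{lm:sampling}
If $V_l\lesssim\lambda/\sqrt{1\wedge t_l}$ for all $l$, then for every sample
\[
W_1(\wh p,P_*)\lesssim\Lambda\Delta,\qquad\text{where }\ \Delta=\frac1n+\sqrt\tau+\lambda\sum_{l<L}\sqrt{(1\wedge t_l)\,\Err_l(\wh S)} .
\]
\end{lemma}

The main step is to find, for each $k$, a formula $\wh F_k$ of size $(a\vee h_k)^{-d_k}$ such that, for all $u\in\R^D$ and all $s=s_t$ with $t\in I_l$,
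\begin{equation}\label{eq:key}
|\wh F_k-F_k|\le\Ot(\eta_k)\,F_k^0+\Ot(\delta),\qquad
\eta_k=\big(h_k^{\alpha_k}+h_k^{\beta_k}/a\big)\,\mathbf 1(a\le h_k).
\end{equation}
In the next two subsections we drop the index $k$ from $h,d,\alpha,\beta$.

\subsection{Case 1: $a>h$}

By (G1), split $M_k$ into $O(a^{-d})$ cells of diameter at most $a$. Apply Lemma~\ref{lm:kernel}(iii) with $q=J$ to the restriction of $Q_k$ to each cell, viewed as a measure on the closure of the cell. This gives $\Ot(a^{-d})$ atoms $y_i$ in total, with weights $w_i\ge0$. Set
\[
\wh F_k(u,s)=\sum_iw_i\,\Psi\Big(\frac{y_i-u}s\Big).
\]
Since $s\gtrsim a$, Lemma~\ref{lm:kernel}(ii) shows that on each closed cell the integrand $y\mapsto\Psi((y-u)/s)$ is within $\delta$ of a polynomial, which the atoms integrate exactly. Both measures have total mass one, so $|\wh F_k-F_k|\le2\delta$.

\subsection{Case 2: $a\le h$}

Here $s\asymp a$. By (G2), it suffices to approximate the contribution of one chart $(G,\rho)$ to $F_k$ with the error allowed in \eqref{eq:key}. For any pair of functions $(G',\rho')$, write
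\[
f_{G',\rho'}(\xi)=s^d\rho'(z)\,\Psi\Big(\frac{G'(z)-u}s\Big),\qquad z=\Pi u+s\xi,\quad \xi\in\R^d .
\]
After a change of variables, the contribution of the chart is $\int_{\R^d}f_{G,\rho}(\xi)\dd\xi$.

\paragraph{The formula.} By (N2) with $N=\lceil(\lambda/h)^d\rceil$, there are networks $\wh g$ and $\tilde\rho$ of size $h^{-d}$ with $|\wh g-g|\lesssim(h/\lambda)^\beta$ and $|\tilde\rho-\rho|\le Ch^\alpha$ on $\R^d$. Put $\wh G(z)=\Pi^\top z+\wh g(z)$ and $\wh\rho=\ReLU(\tilde\rho-Ch^\alpha)$. Then $0\le\wh\rho\le\rho\le\wh\rho+2Ch^\alpha$. Let $\sum_iw_i\delta_{\xi_i}$ be the atomic measure that Lemma~\ref{lm:kernel}(iii) gives for Lebesgue measure on the cube $\mathcal C=[-\lambda,\lambda]^d$ and $q=\lceil\beta\rceil J$. It has $\Ot(1)$ atoms and does not depend on $(u,s)$. Our approximation is
\begin{equation}\label{eq:rule}
\sum_iw_if_{\wh G,\wh\rho}(\xi_i)=s^d\sum_iw_i\,\wh\rho(\Pi u+s\xi_i)\,\Psi\Big(\frac{\wh G(\Pi u+s\xi_i)-u}s\Big),
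\end{equation}
which is a formula of size $h^{-d}$ in $(u,s)$.

\paragraph{Localization.} Fix $(u,s)$ and write $v=(G(z)-u)/s$. Since $\Pi v=\xi$, we have $|v|\ge|\xi|$ and $|f_{G,\rho}(\xi)|\lesssim e^{-|\xi|^2/4}$. The integral outside $\mathcal C$ is therefore $O(\delta)$. If the window $\Pi u+s\mathcal C$ misses $\supp\rho$, then $f_{G,\rho}$ and $f_{\wh G,\wh\rho}$ vanish on $\mathcal C$ and we are done.

Otherwise $G$ maps the whole window into $M_k$, because its diameter is $O(\lambda h)=o(1)$. For $\xi\in\mathcal C$ and $y\in B(G(z),s/\lambda)$, Lemma~\ref{lm:kernel}(i) gives $\kappa(v)\lesssim\lambda^2\kappa((y-u)/s)+\delta$. Integrating over this ball against $Q_k$ and using (G1), we obtain
\begin{equation}\label{eq:mass}
s^d\kappa(v)\le\Ot(1)\,\big(F_k^0(u,s)+\delta\big)\qquad\text{for }\xi\in\mathcal C .
\end{equation}

\paragraph{Comparison with a polynomial.} Let $\bar G$ and $\bar\rho$ be the Taylor polynomials of $G$ and $\rho$ at $\Pi u$, of degrees $\lceil\beta\rceil-1$ and $\lceil\alpha\rceil-1$, with $\bar\rho=0$ if $\alpha=0$. On the window, both $(G',\rho')=(\wh G,\wh\rho)$ and $(G',\rho')=(\bar G,\bar\rho)$ satisfy
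\begin{equation}\label{eq:pert}
|\rho'-\rho|=\Ot(h^\alpha),\qquad |G'-G|/s=\Ot(h^\beta/a),\qquad |G'-G|/s\le1/\lambda .
\end{equation}
For the networks, this holds because $|\wh G-G|/s\lesssim\lambda^{-2}h^\beta/a\le\lambda^{-2}$ by \eqref{eq:alow}. For the polynomials, it holds because $|\bar\rho-\rho|\lesssim(\lambda a)^\alpha$ and $|\bar G-G|/s\lesssim\lambda^\beta a^{\beta-1}$, where $a\le h$ and $\beta\ge2$. By \eqref{eq:pert}, the mean value theorem, Lemma~\ref{lm:kernel}(i) and \eqref{eq:mass}, both pairs obey
\[
|f_{G',\rho'}-f_{G,\rho}|\le\Ot(\eta_k)\,s^d(\kappa(v)+\delta)\le\Ot(\eta_k)\,(F_k^0+\delta)\qquad\text{on }\mathcal C .
\]

Since $G$ is Lipschitz and $|\bar G-G|\le s$ on the window, the polynomial $\xi\mapsto(\bar G(z)-u)/s$ maps $\mathcal C$ into a ball of radius $O(\lambda)$. By Lemma~\ref{lm:kernel}(ii), $f_{\bar G,\bar\rho}$ is within $\Ot(\delta)$ on $\mathcal C$ of a polynomial $P$ of degree at most $\lceil\beta\rceil J$. As $\eta_k\le2$, it follows that $f_{G,\rho}$ and $f_{\wh G,\wh\rho}$ are both within $\Ot(\eta_k)F_k^0+\Ot(\delta)$ of $P$ on $\mathcal C$. The rule integrates $P$ exactly, and its weights are nonnegative with sum $(2\lambda)^d$. Therefore
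\[
\Big|\sum_iw_if_{\wh G,\wh\rho}(\xi_i)-\int_{\mathcal C}f_{G,\rho}\dd\xi\Big|
\le(2\lambda)^d\Big(\sup_{\mathcal C}|f_{\wh G,\wh\rho}-P|+\sup_{\mathcal C}|f_{G,\rho}-P|\Big)
\le\Ot(\eta_k)F_k^0+\Ot(\delta).
\]
Summing \eqref{eq:rule} over the finitely many charts gives $\wh F_k$ and proves \eqref{eq:key}.

\subsection{Proof of Theorem~\ref{th:main}}

\paragraph{The score network.} Put $\wh F=\sum_k\omega_k\wh F_k$, $\eta=\max_k\eta_k$ and $N=\sum_k(a\vee h_k)^{-d_k}$. Averaging \eqref{eq:key} with the weights $\omega_k$ gives $|\wh F-F|\le\Ot(\eta)F^0+\Ot(\delta)$. Let $\wh r=\wh F^1/(\wh F^0\vee\sqrt\delta)$. Then
\[
(x,t)\mapsto\frac{\wh r(x/m_t,s_t)}{m_ts_t}
\]
is a formula of size $N$. All values it computes on $\{|x|\le n\}\times I_l$ are moderate, since $1/m_t$, $s_t$, $1/s_t$ and $1/\delta$ are. Take the network given by Lemma~\ref{lm:net} and clip its coordinates to $[-V_l,V_l]$, where $V_l=\sup_{t\in I_l}\lambda/(m_ts_t)\asymp\lambda/a$. Call the result $S^\circ$, and let $\Phi_l$ be any class of size $N$ with output bound $V_l$ that contains $S^\circ$.

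Fix $t\in I_l$ and evaluate all functions at $(U,s_t)$, or at $x=m_tU$. Consider the event
\[
A=\big\{|Z|\le\lambda,\ |r|\le\lambda,\ F^0\ge\sqrt\delta\big\}.
\]
By \eqref{eq:score} and Jensen's inequality, $\E e^{|r|^2/4}\le\E e^{|Z|^2/4}<\infty$, so the first two conditions fail with probability $O(\delta)$. If the first holds and the third fails, then $U$ lies in a fixed ball of radius $n^{O(1)}$, at a point where its density is at most $n^{O(1)}\sqrt\delta$. Thus $\mathbb P(A^c)\le n^{O(1)}\sqrt\delta$. By Cauchy--Schwarz and $\E|r|^4\le\E|Z|^4$, the event $A^c$ contributes $O(n^{-2})$ to $\E|S^\circ-\nabla\log p_t|^2$.

On $A$ we have $|x|\le n$ and $|\wh F-F|\le\theta F^0$ with $\theta=\Ot(\eta+\sqrt\delta)$. Moreover the true score lies in $[-V_l,V_l]^D$, so clipping does not increase the error. If $\theta\le1/2$, then $\wh F^0\vee\sqrt\delta$ is within $\theta F^0$ of $F^0$, and
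\[
|\wh r-r|=\frac{\big|\wh F^1-F^1-r\,\big((\wh F^0\vee\sqrt\delta)-F^0\big)\big|}{\wh F^0\vee\sqrt\delta}\le2\theta(1+\lambda).
\]
If $\theta>1/2$, we use $|S^\circ-\nabla\log p_t|\le2\sqrt DV_l$ instead. In both cases $|S^\circ-\nabla\log p_t|\lesssim\theta\lambda/a+1/n$ on $A$. The length of $I_l$ is at most $t_l\lesssim\lambda a^2$, so $\Err_l(S^\circ)=\Ot(\eta^2+n^{-2})$. Lemma~\ref{lm:oracle} now yields
\begin{equation}\label{eq:risk}
\E\,\Err_l(\wh S)=\Ot\Big(\sum_ke_k\Big),\qquad e_k=\eta_k^2+\frac{(a\vee h_k)^{-d_k}}n .
\end{equation}

\paragraph{The rates.} Drop the index $k$ again. We have $h^{-d}/n=h^{2\alpha}$ and $\beta\ge\alpha+1$. Checking $a>h$ and $a\le h$ separately gives
\begin{equation}\label{eq:two}
e_k\lesssim\frac{(a\vee h)^{2-d}}{na^2}\qquad\text{and}\qquad e_k\lesssim h^{2\alpha}+\frac{h^{2\beta}}{a^2}.
\end{equation}
The first bound is $O(a^{-(d\vee2)}/n)$. In the second, $a^{-2}\lesssim\lambda/(\sigma_*^2+t_l)$. This proves part 1.

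For part 2, use $1\wedge t_l\le a^2$ and $\sigma_*\le a\lesssim1$ in the first bound of \eqref{eq:two}. This gives $(1\wedge t_l)e_k\lesssim1/n$ when $d\le2$, and
\begin{equation}\label{eq:w}
(1\wedge t_l)\,e_k\lesssim\frac{(\sigma_*\vee h)^{2-d}}n=\min\Big\{\frac{\sigma_*^{2-d}}n,\ h^{2\alpha+2}\Big\}\qquad\text{when }d>2 .
\end{equation}
Since $L=O(\lambda)$, Jensen's inequality and \eqref{eq:risk} bound the expectation of the sum in Lemma~\ref{lm:sampling} by the claimed rate. It remains to bound $\sqrt\tau$. If $\sigma_*>\epsilon_n\sqrt\lambda$, then $\tau=\Ot(1/n)$. Otherwise choose $k$ with $\epsilon_n=h^{\alpha+1}$, so that $\tau=\Ot(h^{2-d}/n)$ and $\sigma_*\le h\sqrt\lambda$. Then $\tau=\Ot(1/n)$ if $d\le2$, and $\tau$ is $\Ot$ of the right side of \eqref{eq:w} if $d>2$. This proves part 2. \qed

\subsection{Proof of Lemma~\ref{lm:kernel}}\label{pf:kernel}

(i) The left side is $O((1+|v'|^2)\kappa(v'))$. If $|v'|>\lambda$, this is $O(\delta)$. If $|v'|\le\lambda$, then $|v|^2\le|v'|^2+3$, so $\kappa(v')\le e^{3/2}\kappa(v)$.

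(ii) The Gaussian characteristic function gives $\Psi(v)=\E[(1,-\mathrm iZ)e^{\mathrm i\langle Z,v\rangle}]$. At displacement $w$ from any center, the Taylor polynomial of degree $J-1$ therefore has error at most
\[
\frac{\E\big[(1+|Z|)\,|\langle Z,w\rangle|^J\big]}{J!}\lesssim\frac{|w|^J(2J)^{J/2}}{J!}\le\Big(\frac{4|w|}{\sqrt J}\Big)^J .
\]
For $|w|=O(\lambda)$ and large $n$, the last expression is at most $e^{-J}=o(\delta)$.

(iii) We may assume that $\mu$ has mass one. Let $\phi(y)$ be the vector of nonconstant monomials of degree at most $q$. It has fewer than $(q+1)^p$ entries. The image of the compact set under $\phi$ has a compact convex hull, which contains $\int\phi\dd\mu$. By Carath\'eodory's theorem, this point is a convex combination of at most $(q+1)^p$ values of $\phi$. \qed

\subsection{Proof of Lemma~\ref{lm:net}}

There is a moderate $M\ge2$ such that each operation is $M$-Lipschitz within distance $1/M$ of its true arguments. If every operation is carried out with error $\zeta$, then by induction the error after $j$ layers is at most $(2M)^j\zeta$, as long as this stays below $1/M$. Since $j=\Ot(1)$, a choice with $\log(1/\zeta)=\Ot(1)$ makes the final error at most $1/n$. Values can be carried across layers by $w=\ReLU(w)-\ReLU(-w)$, at the cost of a factor $\Ot(1)$ in sparsity. So it suffices to realize each operation to such an accuracy by a network of size $1$.

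For products this is (N1) after an affine rescaling. Repeated products then handle polynomials of degree $\Ot(1)$ with moderate coefficients and arguments. For a univariate function $f$ on $[w_0,w_p]$, with $w_0<\dots<w_p$, write
\[
f(w)=f(w_0)+\sum_{i=1}^p\Big(f\big((w\vee w_{i-1})\wedge w_i\big)-f(w_{i-1})\Big).
\]
In each case below, $p=\Ot(1)$ and on $[w_{i-1},w_i]$ the Taylor polynomial of degree $j$ at $w_{i-1}$ has error at most a moderate multiple of $2^{-j}$. We may therefore replace $f$ in each term by a polynomial of degree $\Ot(1)$. For $w^{-1/2}$, take $w_i=\frac32w_{i-1}$. For $e^{-w}$, cover $[-1,\log(2/\zeta)]$ by unit intervals; beyond them the right side is constant and both sides are at most $\zeta/2$. For $t\mapsto\int_0^tb_{t'}\dd t'$, cover $[0,T]$ by intervals of length $1/(2C)$, with $C$ from Assumption~\ref{as:sched}. Composing the last two gives $m_t$. \qed

\subsection{Proof of Lemma~\ref{lm:oracle}}

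The objective \eqref{eq:loss} separates over the intervals. On $I_l$, the estimator thus minimizes $\sum_i\ell_S(X_i)$ over $\Phi_l$, where
\[
\ell_S(x)=\int_{I_l}\E_Z\big|S(m_tx+\sigma_tZ,t)+Z/\sigma_t\big|^2\dd t\lesssim\frac{t_l\lambda^2}{1\wedge t_l}.
\]
Hence $\ell_S\le H$ for some $H=O(\lambda^3)$. Since $\sqrt{\ell_S(x)}$ is an $L^2$ norm, the triangle inequality gives
\begin{equation}\label{eq:lip}
|\ell_S(x)-\ell_{S'}(x)|^2\le4H\int_{I_l}\E_Z\big|(S-S')(m_tx+\sigma_tZ,t)\big|^2\dd t .
\end{equation}

Let $f_S=\ell_S-\ell_{S^\circ}$. The score at $m_tX_1+\sigma_tZ$ is the conditional mean of $-Z/\sigma_t$, so $\E f_S(X_1)=\Err_l(S)-\Err_l(S^\circ)$ \citep{vincent}. Also $|f_S|\le H$, and \eqref{eq:lip} gives $\E f_S(X_1)^2\le8H(\Err_l(S)+\Err_l(S^\circ))$. Take $\vartheta=1/(16H)$. From $e^w\le1+w+w^2$ for $|w|\le1$ we get $\E e^{-\vartheta f_S(X_1)}\le\exp(-\frac\vartheta2(\Err_l(S)-3\Err_l(S^\circ)))$. By independence,
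\[
\Gamma_S=\frac{\Err_l(S)-3\Err_l(S^\circ)}2-\frac1n\sum_{i=1}^nf_S(X_i)\qquad\text{satisfies}\qquad\E e^{n\vartheta\Gamma_S}\le1 .
\]
Jensen's inequality then gives $\E\max_{S\in\mathcal F}\Gamma_S\le16H\log|\mathcal F|/n$ for every finite $\mathcal F\subset\Phi_l$.

By induction over the layers, two members of $\Phi_l$ whose parameters differ by at most $\zeta$ differ at $(x,t)\in\R^D\times I_l$ by at most $\zeta M(1+|x|)$, with $M$ moderate. Group the members by the positions of their nonzero parameters and by the values of these parameters rounded to multiples of $1/(nM)$. There are $\exp(\Ot(N))$ groups, and we let $\mathcal F$ contain one member of each. By \eqref{eq:lip}, $|\ell_S(x)-\ell_{S'}(x)|\le\Ot(1/n)(1+|x|)$ within a group, so $|\Gamma_S-\Gamma_{S'}|\le\Ot(1/n)(1+\frac1n\sum_i|X_i|)$. Hence $\E\sup_{S\in\Phi_l}\Gamma_S\le\Ot(N/n)$. Finally, $\sum_if_{\wh S}(X_i)\le0$ implies $\Err_l(\wh S)\le3\Err_l(S^\circ)+2\Gamma_{\wh S}$. \qed

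\subsection{Proof of Lemma~\ref{lm:sampling}}\label{pf:sampling}

Fix the sample. We index the backward dynamics \eqref{eq:back} by forward time, so that they run from $T$ down to $\tau$. Let $\mu$ be the law of the output before truncation. Let $\mu_l$ be the law at time $\tau$ of the dynamics driven by $\wh S$ and started from $p_{t_l}$ at time $t_l$. We first show that
\begin{equation}\label{eq:bl}
|\mu\psi-P_*\psi|\lesssim\Delta\qquad\text{for every $1$-Lipschitz $\psi$ with $|\psi|\le1$,}
\end{equation}
where $\mu\psi=\int\psi\dd\mu$.

Since $\mu_0=p_\tau$, the forward coupling gives $|\mu_0\psi-P_*\psi|\lesssim\sqrt\tau$. Convexity of relative entropy gives $\KL(p_T\,\|\,\mathcal N(0,I_D))\lesssim m_T^2\le n^{-2}$ when $C_1\ge1/\inf_tb_t$. The laws $\mu$ and $\mu_L$ arise from these two initial laws through the same dynamics, so $|\mu\psi-\mu_L\psi|\lesssim1/n$ by Pinsker's inequality.

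To compare $\mu_l$ with $\mu_{l+1}$, start two processes from $p_{t_{l+1}}$ at time $t_{l+1}$. The first uses the true score on $I_l$ and $\wh S$ afterwards, and the second uses $\wh S$ throughout. Let $\mathbb P$ and $\mathbb P'$ be their path laws. Their endpoint laws are $\mu_l$, by time reversal, and $\mu_{l+1}$. Both drifts are Lipschitz in space with linear growth, because $Q_*$ has compact support and $t\ge\tau$. Girsanov's theorem therefore gives $\KL(\mathbb P\,\|\,\mathbb P')\le(\sup_tb_t)\,\Err_l(\wh S)$. Consider the path functional $\varphi=\psi(\text{end})-\psi(\text{start})$. The starting laws agree, and squared Hellinger distance is at most relative entropy, so Cauchy--Schwarz gives
\begin{align*}
|\mu_l\psi-\mu_{l+1}\psi|^2
&=\Big|\int\varphi\,\big(\sqrt{\mathrm d\mathbb P}+\sqrt{\mathrm d\mathbb P'}\big)\big(\sqrt{\mathrm d\mathbb P}-\sqrt{\mathrm d\mathbb P'}\big)\Big|^2\\
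&\le2\big(\E_{\mathbb P}\varphi^2+\E_{\mathbb P'}\varphi^2\big)\KL(\mathbb P\,\|\,\mathbb P').
\end{align*}
Both second moments are $O(\lambda^2(1\wedge t_l))$. For $t_l\ge1$ this follows from $|\varphi|\le2$. For $t_l<1$, the leg driven by the true score is a reversed forward path, and its displacement is $O(\sqrt{t_l})$ in $L^2$. A leg driven by $\wh S$ starts from $p_t$ at some time $t\le2t_l$. By variation of constants in \eqref{eq:back} and the bound on the $V_j$, its displacement in $L^2$ is at most a constant times
\[
t\,\big(\E|\vec X_t|^2\big)^{1/2}+\int_0^t\frac{\lambda}{\sqrt{t'}}\dd t'+\sqrt t\lesssim\lambda\sqrt{t_l}.
\]
Summing over $l$ proves \eqref{eq:bl}.

It remains to account for the truncation. Let $f$ be $1$-Lipschitz with $f(0)=0$, and let $\chi(y)=1\wedge(\Lambda-\|y\|_\infty)_+$. Then
\[
|\wh pf-P_*f|\le|\mu(f\chi)-P_*(f\chi)|+\sqrt D\Lambda\,\mu(1-\chi)+P_*\big(|y|(1-\chi)\big).
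\]
The function $f\chi$ has supremum and Lipschitz constant $O(\Lambda)$, so the first term is $O(\Lambda\Delta)$ by \eqref{eq:bl}. For large $C_2$, the Gaussian tail bound gives $P_*(1-\chi)\lesssim n^{-2}$. Applying \eqref{eq:bl} to $1-\chi$ then shows that the second term is $O(\Lambda\Delta)$, and the third is $O(1/n)$ by Cauchy--Schwarz. Kantorovich duality completes the proof. \qed

\end{document}
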